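# Rank Certificates beyond the Kernel Regime: Global Convergence of Gradient Descent for Softplus Networks with Linear and Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove global convergence of gradient descent (GD) for two-layer softplus networks far outside the neural tangent kernel (NTK) regime. The network has width $d_1$, output factor $d_1^{-\varrho}$ for any $\varrho>1$, and standard Gaussian initialization, and all its parameters are trained. The constraints act on its values at arbitrary distinct sites. They include regression data, quadrature of nonlocal equations, and finite-difference schemes for linear and nonlinear differential equations. The rank condition that certifies a positive-definite limiting NTK is necessary and sufficient for GD to reach zero loss, with probability tending to one, for almost every target. For linear constraints, every target is fitted up to an error that vanishes with the width. The result also covers the mean-field scaling with a sufficiently small constant. We use no regularization, noise, or assumption on the trajectory. The proof shows that neurons in the Gaussian tail stay dormant until the loss stalls and then end the plateau. With bounded initialization, gradient flow can fail at every width.

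## 1 Introduction

Convergence proofs for physics-informed neural networks (PINNs) usually show that the tangent kernel starts positive definite and barely moves. Z. Lyu (2026) made the first premise checkable: the limiting kernel is positive definite exactly when a finite matrix built from the constraints has full row rank. At the width exponent $\varrho=1/2$, this certificate implies geometric loss decay for linear constraints.

The certificate depends only on the constraints, and it remains necessary at every scaling. We ask whether it remains sufficient when the kernel changes completely. For $\varrho>1$, a network whose parameters stay bounded has vanishing output, so some neurons must travel far. On the way they align with a few directions, and the feature diversity behind the initial spectral gap can be lost. For ReLU this causes failure on three data points at every width (Boursier and Flammarion, 2025).

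We show that the certificate is sufficient for softplus with Gaussian initialization. The argument follows the chain

$$
\begin{aligned}
\text{rank certificate}&\Longrightarrow\text{every positive-loss plateau exerts a force at some site}\\
&\Longrightarrow\text{dormant neurons end the plateau}\\
&\Longrightarrow\text{a learned spectral gap and geometric decay}.
\end{aligned}
$$

Our contributions are:

- **Global convergence at every exponent above one.** Theorem 4.1 treats unmodified GD on arbitrary distinct sites in any dimension, with linear or nonlinear constraints. For an output factor $\varepsilon/d_1$, width $\exp(C(\log\log\varepsilon^{-1})^2)$ suffices.
- **A width-independent description of plateaus.** The predictions can stall only near a finite set, and they approach it at a controlled rate (Proposition 3.3).
- **An escape mechanism.** A neuron whose preactivations are about $-\beta$ is almost unaffected by training for a time exponential in $\beta$. It can then wake and grow exponentially (Proposition 3.4). A two-row example fails when the initialization is bounded (Proposition 4.3).

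**Related work.** Exponents $1/2\le\varrho<1$ belong to the kernel regime (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). Sirignano et al. (2026) treat nonlinear equations at infinite width in that range. Luo et al. (2021) call the regime beyond the mean-field scaling *condensed*.

At $\varrho=1$, Chizat and Bach (2018) prove global optimality under the assumption that the infinite-width flow converges. Petit et al. (2026) extend this to further nonlinearities, including asymptotically homogeneous ones, under the same kind of assumption. Unconditional results restrict the data, for example to linearly independent inputs (Chen et al., 2022) or orthogonal inputs (Boursier et al., 2022). Landscape arguments alone do not suffice, since suboptimal local minima exist at arbitrary width (Ding et al., 2022).

Several ingredients are borrowed. We group neurons by activation pattern as in Pilanci and Ergen (2020), use the balance between layers of Du et al. (2018), and bound path length by the argument of Łojasiewicz (1963). Our growth estimate adapts the margin monotonicity of K. Lyu and Li (2020) and its near-homogeneous version by Cai et al. (2024). Escape through a growing neuron appears in Chizat and Bach (2018) and in Wang et al. (2020), who reinitialize components to obtain one. Here the original initialization supplies such neurons at every plateau.

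## 2 Setting

Fix distinct sites $x_1,\dots,x_n\in\mathbb R^{d_0}$. Put $\tilde x_i=(x_i,1)$, and let $X$ have rows $\tilde x_i^\top$. We write $|\cdot|$ for the Euclidean norm and $\Pi_V$ for orthogonal projection onto $V$.

**Definition 2.1 (Two-layer network).** With $\sigma(t)=\log(1+e^t)$, let

$$
u(x;\theta)=\kappa\sum_{m=1}^{d_1}a_m\,\sigma(w_m^\top x+b_m),\qquad \kappa=\frac{\varepsilon}{d_1},
$$

where $\xi_m=(w_m,b_m)$ and $\theta_m=(\xi_m,a_m)\in\mathbb R^{d_0+2}$. The width exponent $\varrho$ corresponds to $\varepsilon=d_1^{1-\varrho}$.

**Definition 2.2 (Sampled constraints).** Given $B\in\mathbb R^{N\times n}$ and a smooth diffeomorphism $\pi$ of $\mathbb R^N$, the predictions are $\pi(Q(\theta))$, where

$$
Q(\theta)=B\,\big(u(x_i;\theta)\big)_{i=1}^n .
$$

The constraints are *linear* if $\pi$ is the identity.

Linear constraints include regression ($B=I$), finite differences, and quadrature of integral equations. Two nonlinear examples have $B=I$ on a grid. The five-point scheme for $-\Delta u+f(u)$, with Dirichlet rows and smooth nondecreasing $f$, is a diffeomorphism by strong monotonicity in the interior values. Any smooth explicit time-stepping scheme with its initial rows is one because it is block triangular with identity diagonal.

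**Definition 2.3 (Loss, kernel, and gradient descent).** For a target $y\in\mathbb R^N$, set

$$
F(q)=|y-\pi(q)|^2,\qquad \mathcal L(\theta)=F(Q(\theta)),\qquad \theta_{(k+1)}=\theta_{(k)}-\eta\nabla\mathcal L(\theta_{(k)}).
$$

The tangent kernel is $\mathbf K_{(k)}=\mathbf J\mathbf J^\top$, where $\mathbf J$ is the Jacobian of $\pi\circ Q$ at $\theta_{(k)}$. Iteration $k$ has *training time* $t_k=\kappa\eta k$. Let $\theta(t)$ interpolate the iterates linearly, and write

$$
\mathcal L(t)=\mathcal L(\theta(t)),\qquad Q(t)=Q(\theta(t)),\qquad g(t)=\kappa^{-1/2}|\nabla\mathcal L(\theta(t))| .
$$

**Assumption 2.4 (Initialization).** The coordinates of $\theta_{(0)}$ are independent standard Gaussians.

**Definition 2.5 (Rank certificate).** The design is *certified* if $\operatorname{rank}B=N$.

This is the Dirac-atom certificate of Z. Lyu (2026). Unless stated otherwise, positive constants $c,C$ and the threshold in "for small $\varepsilon$" depend only on $(X,B,\pi,y)$.

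## 3 Plateaus and dormant neurons

### 3.1 Activation patterns and regular targets

For $s\in\{-,0,+\}^n$, let $D_s$ be the diagonal matrix indicating the indices with $s_i=+$. Let $P_s$ be the orthogonal projection onto $\{\xi:\tilde x_i^\top\xi=0\text{ whenever }s_i=0\}$. Define

$$
A_s=BD_sXP_s,\qquad V_s=\operatorname{Range}A_s .
$$

Let $\mathcal V$ be the finite family consisting of $\{0\}$, $\mathbb R^N$, and all sums of the subspaces $V_s$.

**Definition 3.1 (Regular target and plateau set).** The target is *regular* if, for every $V\in\mathcal V$, each critical point of $F|_V$ is nondegenerate and lies in no strictly smaller member of $\mathcal V$. The *plateau set* $\mathcal Q$ consists of the critical points of these restrictions in the compact set $\mathcal K=\{F\le F(0)+2\}$.

**Proposition 3.2 (Almost every target is regular).** The nonregular targets have Lebesgue measure zero. For linear constraints they form a finite union of proper subspaces. If the constraints are linear or the target is regular, then $\mathcal Q$ is finite.

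*Proof.* For almost every point of $\mathbb R^N$, the squared distance from that point has only nondegenerate critical points on a given smooth submanifold (Milnor, 1963, Theorem 6.6). Apply this to each $\pi(V)$.

If a critical point of $F|_V$ lies in $V'\subsetneq V$, then $y=\pi(q)+D\pi(q)^{-\top}v$ for some $(q,v)\in V'\times V^\perp$. This product has dimension less than $N$, so its image is null.

For linear constraints, the only critical point is $\Pi_Vy$, it is nondegenerate, and the excluded set is $V'+V^\perp$. Finiteness of $\mathcal Q$ follows from nondegeneracy and compactness. ∎

### 3.2 A plateau inequality

Set $T=\varepsilon^{-1/20}$.

**Proposition 3.3 (Plateau inequality).** Suppose the constraints are linear or the target is regular. Let $0<\eta\le1$ and

$$
|\theta_{(0)}|^2\le2(d_0+2)d_1. \tag{1}
$$

For small $\varepsilon$ and every width, the loss is nonincreasing on $[0,T]$ and $\int_0^Tg\,dt\le C$. Moreover, for each $t\le T$ there is $q^*\in\mathcal Q$ such that, with $\hat g=g(t)+T^{-2}$,

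$$
|\mathcal L(t)-F(q^*)|\le C\hat g^{4/3},\qquad |Q(t)-q^*|^2\le C|\mathcal L(t)-F(q^*)|+C\hat g^2. \tag{2}
$$

### 3.3 Dormant neurons

For $\nu\in\mathbb R^n$ and $z=(\xi,a)$, define

$$
H_\nu(z)=a\sum_{i=1}^n\nu_i\,\sigma(\tilde x_i^\top\xi).
$$

During training each neuron ascends $H_\nu$, where $\nu=-B^\top\nabla F(Q)$ is the vector of *forces* at the sites. The next result concerns a single neuron whose force is arbitrary at first and later settles near a nonzero vector.

**Proposition 3.4 (Dormant neurons escape).** Fix $\nu^*\ne0$. For each $\beta\ge1$ there is a ball $\mathcal B(\nu^*,\beta)\subset\mathbb R^{d_0+2}$ of radius $1/2$, centered at a point of norm at most $C\beta$, with the following property. Fix $C_0$, and let $\beta$ be large in terms of $(X,\nu^*,C_0)$. Suppose that $|\nu(t)|\le C_0$ on $[0,e^{2\beta}]$ and

$$
\int_t^{t'}|\nu-\nu^*|\le C_0\Big(\log\frac{t'}t+t^{-1/2}\Big)\qquad(e^{\beta/4}\le t\le t'\le e^{2\beta}). \tag{3}
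$$

Then every absolutely continuous curve with

$$
z(0)\in\mathcal B(\nu^*,\beta),\qquad|\dot z-\nabla H_{\nu(t)}(z)|\le e^{-3\beta}(1+|z|)
$$

satisfies $\sup_{t\le e^{2\beta}}|z(t)|\ge\exp(e^{\beta/5})$.

The statement holds for every such force, so no independence between the neuron and the residual is needed.

## 4 Finite-width gradient descent beyond the kernel regime

**Theorem 4.1 (Global convergence).** Under Assumption 2.4, let the design be certified, and suppose the constraints are linear or the target is regular. There are $\varepsilon_0,c,C>0$ with the following property. Let $0<\delta<1$ and

$$
0<\varepsilon\le\varepsilon_0,\qquad0<\eta\le1,\qquad d_1\ge\exp\!\Big(C\big(\log\log\tfrac1\varepsilon\big)^2\Big)\log\frac2\delta. \tag{4}
$$

Then there is $t_*\le(\log\frac1\varepsilon)^C$ such that, with probability at least $1-\delta$:

1. $\mathcal L(\theta_{(k)})\le Ct_k^{-2}$ whenever $t_*\le t_k\le\varepsilon^{-1/20}$. In particular, $\inf_k\mathcal L(\theta_{(k)})\le C\varepsilon^{1/10}$.
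2. If the target is regular, the iterates converge to a point of zero loss, and for every $k$ with $t_k\ge t_*$,

$$
\mathcal L(\theta_{(k)})\le e^{-c(t_k-t_*)},\qquad\lambda_{\min}(\mathbf K_{(k)})\ge\frac c\varepsilon\,\lambda_{\max}(\mathbf K_{(0)}).
$$

The last inequality shows how far training is from the kernel regime: every final eigenvalue exceeds every initial one by a factor of at least $c/\varepsilon$.

**Corollary 4.2 (The certificate is necessary and sufficient).** Fix $\varrho>1$ and $0<\eta\le1$. Under Assumption 2.4, the following are equivalent:

1. $\operatorname{rank}B=N$.
2. For almost every target, $\Pr\{\mathcal L(\theta_{(k)})\to0\}\to1$ as $d_1\to\infty$.

For linear constraints with any $B$ and any $y$, $\inf_k\mathcal L(\theta_{(k)})$ converges in probability to $\operatorname{dist}(y,\operatorname{Range}B)^2$.

*Proof.* For $\varepsilon=d_1^{1-\varrho}$, condition (4) holds at large width with $\delta=2\exp(-d_1^{1-o(1)})$. Thus Proposition 3.2 and Theorem 4.1 give sufficiency. If $\operatorname{rank}B<N$, all predictions lie in the closed null set $\pi(\operatorname{Range}B)$, which gives necessity.

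For the last claim, assume $B\neq0$ and let the columns of $U$ be an orthonormal basis of its range. The loss differs by the stated constant from that of the certified system $(U^\top B,U^\top y)$. ∎

**Proposition 4.3 (Bounded initialization can fail).** Let $d_0=1$ and take the certified linear rows

$$
Q_1=u(0),\qquad Q_2=\lambda\big(u(-1)-2u(0)+u(1)\big).
$$

There are $\lambda,\varepsilon_0>0$ such that gradient flow has $\mathcal L\ge1$ for all time, for every $\varepsilon\le\varepsilon_0$, every width, every $y\in[1,2]\times[-2,-1]$, and every initialization with all coordinates in $[-1,1]$.

**Proof roadmap.** The plateau inequality forces the loss to spend most of its time near finitely many levels. Since the loss is monotone, it stays at one level throughout an interval $[e^{\beta/4},e^{2\beta}]$ with $\beta$ of order $\log\log\varepsilon^{-1}$. There the force satisfies (3). If the level is positive, the certificate gives $\nu^*\ne0$. The Gaussian sample contains neurons in $\mathcal B(\nu^*,\beta)$, and their growth contradicts the path-length bound. Hence the level is zero. Full proofs are in Appendices A–E.

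## 5 Scope and conclusion

The rank test that decides convergence in the kernel regime also decides it for Gaussian softplus networks at every $\varrho>1$. The initial kernel plays no role in the proof.

**Relation to ReLU.** Rescaling all parameters by $\sqrt\kappa$ gives a network with no output factor, initialization scale $\sqrt\kappa$, and activation $\sqrt\kappa\,\sigma(t/\sqrt\kappa)$. This activation is within $\sqrt\kappa\log2$ of ReLU. Its exponentially small tail is what allows inactive neurons to return.

**Limits of the result.** We treat scalar outputs and constraints on point values. Rows containing exact derivatives are not covered. We also leave open the mean-field scaling with an arbitrary constant $\varepsilon$, and exact interpolation of nonregular targets.

**Constants.** The dependence on $\varepsilon$ and $\delta$ is explicit. The dependence on the design and target involves the number and separation of the plateau levels, and it may be very large. We claim no polynomial bound in $N$.

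## A Notation and one step of gradient descent

Softplus satisfies

$$
\tfrac12\min(1,e^t)\le\sigma'(t)\le\min(1,e^t),\qquad\sigma'(t)\le\sigma(t)\le2(1+t_+)\sigma'(t), \tag{5}
$$

$$
|\sigma(t)-t_+|\le1,\quad|\sigma(t)-t\sigma'(t)|\le1,\quad|\sigma'(t)-\mathbf 1_{t>0}|\le e^{-|t|},\quad|\sigma'''|\le\sigma''\le1. \tag{6}
$$

Put $\Lambda=\log(1/\varepsilon)$. We have $\kappa\le\varepsilon=T^{-20}$, and $1\le\Lambda\le T$ for small $\varepsilon$. On parameter space use the norm $\|v\|^2=\kappa\sum_m|v_m|^2$. Differentiation and Cauchy–Schwarz give

$$
|\nabla H_\nu(z)|+|\nabla^2H_\nu(z)|\le C|\nu|(1+|z|),\qquad|DQ(\theta)v|\le C(1+\|\theta\|)\|v\|. \tag{7}
$$

Set $r(q)=-\nabla F(q)$, $\nu(t)=B^\top r(Q(t))$, and $W_m(t)=\nabla H_{\nu(t)}(\theta_m(t))$. Then $\nabla\mathcal L=-\kappa W$ and $g=\|W\|$. On $(t_k,t_{k+1})$ we have $\dot\theta=W(t_k)$.

**Lemma A.1 (One step).** Let $\varepsilon$ be small and $\eta\le1$. If $\|\theta_{(k)}\|\le T$ and $\mathcal L(\theta_{(k)})\le F(0)+1$, then on $(t_k,t_{k+1})$,

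$$
\dot{\mathcal L}\le-\tfrac12g^2,\qquad\|\dot\theta\|\le2g,\qquad|\dot\theta_m-W_m|\le T^{-8}(1+|\theta_m|). \tag{8}
$$

*Proof.* Write $g_k=g(t_k)$. We have $g_k\le CT$ and $|\theta_{m,(k)}|\le T\kappa^{-1/2}$. The step lasts at most $\kappa$, so neuron $m$ moves by at most $\kappa|W_m(t_k)|\le CT^{-9}$. By (7), $Q$ moves by at most $CT\kappa g_k$. The same bound holds for $\nu$, since $\nabla F$ is Lipschitz near $\mathcal K$. Hence

$$
|W_m(t)-W_m(t_k)|\le C(1+|\theta_m|)\big(T\kappa g_k+\kappa|W_m(t_k)|\big).
$$

This proves the third claim. Squaring and summing over $m$ gives

$$
\|W(t)-W(t_k)\|\le C(T^2\kappa+T\kappa^{1/2})g_k\le g_k/10 .
$$

Thus $0.9g_k\le g\le1.1g_k$ and $-\dot{\mathcal L}=\kappa\sum_mW_m(t)^\top W_m(t_k)\ge0.9g_k^2$. The other two claims follow. ∎

Under (1), $\|\theta_{(0)}\|^2+|Q(0)|\le C\varepsilon$, so the lemma applies at $k=0$. While it applies,

$$
\|\theta(t)\|\le1+2\int_0^tg\le1+C\sqrt t .
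$$

By induction, (8) and $\|\theta(t)\|\le T$ hold throughout $[0,T]$. Gradient flow satisfies (8) directly, so Theorem 4.1 holds for it as well.

## B Proof of the plateau inequality

For any collection of patterns whose subspaces sum to $V$, equivalence of norms on $V$ gives

$$
|\Pi_Vr|\le C\sum_s|\Pi_{V_s}r|\qquad(r\in\mathbb R^N), \tag{9}
$$

where the sum runs over that collection.

**Lemma B.1 (Finite-dimensional inequality).** Suppose the constraints are linear or the target is regular. Let $\gamma>0$, and let $q=\sum_sp_s\in\mathcal K$ with $p_s\in V_s$ and

$$
|p_s|\,|\Pi_{V_s}r(q)|^2\le\gamma^2\quad\text{for every }s.
$$

Then some $q^*\in\mathcal Q$ satisfies

$$
|F(q)-F(q^*)|\le C\gamma^{4/3},\qquad|q-q^*|^2\le C|F(q)-F(q^*)|+C\gamma^2 .
$$

*Proof.* By compactness of $\mathcal K$, only small $\gamma$ matter.

*Linear constraints.* Let $V$ be the sum of the $V_s$ with $|p_s|>\gamma^{2/3}$, and put $q^*=\Pi_Vy$. Then $|\Pi_{V^\perp}q|\le C\gamma^{2/3}$, and (9) gives $|\Pi_Vr(q)|\le C\gamma^{2/3}$. Since $r(q)=2(y-q)$, it follows that $|q-q^*|\le C\gamma^{2/3}$. Because $r(q^*)\perp q^*$,

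$$
F(q)-F(q^*)=|q-q^*|^2-\sum_sr(q^*)^\top p_s .
$$

Only patterns with $\Pi_{V_s}r(q^*)\ne0$ contribute to the sum. There are finitely many pairs $(s,q^*)$, so these patterns have $|\Pi_{V_s}r(q)|\ge c$ for small $\gamma$. Hence $|p_s|\le C\gamma^2$ for them, and both claims follow.

*Regular target.* We prove the stronger bound

$$
\min_{q^*\in\mathcal Q}\big(|q-q^*|^2+|F(q)-F(q^*)|\big)\le C\gamma^2 .
$$

Otherwise there is a sequence along which the left side divided by $\gamma^2$ diverges, so $\gamma\to0$. Pass to a subsequence on which $q$ converges to some $q^*$ and every $|p_s|$ converges in $[0,\infty]$. Let $V$ be the sum of the $V_s$ for which the last limit is positive. Then $q^*\in V$ and $|\Pi_Vr(q)|=O(\gamma)$. Thus $q^*\in\mathcal Q$ is critical for $F|_V$.

If $V_s\not\subset V$, then $\Pi_{V_s}r(q^*)\ne0$. Otherwise $q^*$ would be critical on $V+V_s$ while lying in the smaller space $V$. Therefore $|p_s|=O(\gamma^2)$ for these patterns.

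Consequently $\bar q=\Pi_Vq$ satisfies $|q-\bar q|=O(\gamma^2)$ and $|\Pi_V\nabla F(\bar q)|=O(\gamma)$. Nondegeneracy gives $|\bar q-q^*|=O(\gamma)$ and $F(\bar q)-F(q^*)=O(\gamma^2)$, a contradiction. ∎

For $r\in\mathbb R^N$, write $g_r(\theta)=\|(\nabla H_{B^\top r}(\theta_m))_m\|$. Define the layer imbalance

$$
I(\theta)=\kappa\sum_m\big||\xi_m|^2-a_m^2\big| .
$$

**Lemma B.2 (Pattern decomposition).** If $\varepsilon$ is small and $\|\theta\|\le T$, there are $p_s\in V_s$ and $\alpha_s\in[0,T^2]$ such that

$$
\Big|Q(\theta)-\sum_sp_s\Big|\le CT^{-8},\qquad|p_s|\le C\min\big(\sqrt{\alpha_s}\,\|\theta\|,\ \alpha_s+I(\theta)\big), \tag{10}
$$

$$
\sqrt{\alpha_s}\,|\Pi_{V_s}r|\le C\big(g_r(\theta)+\varepsilon T|r|\big)\qquad(r\in\mathbb R^N). \tag{11}
$$

*Proof.* Assign neuron $m$ the pattern with $s_i=0$ if $|\tilde x_i^\top\xi_m|\le\Lambda$, and $s_i=\operatorname{sign}(\tilde x_i^\top\xi_m)$ otherwise. Summing over the neurons with pattern $s$, set

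$$
p_s=\kappa\sum a_mA_s\xi_m,\qquad\alpha_s=\kappa\sum a_m^2 .
$$

For such a neuron, $|\xi_m-P_s\xi_m|\le C\Lambda$. By (6), $|B\sigma(X\xi_m)-A_s\xi_m|\le C\Lambda$. Since $\kappa\sum_m|a_m|\le\sqrt\varepsilon\,\|\theta\|$, the first bound in (10) follows. The second follows from Cauchy–Schwarz and $2|a||\xi|\le2a^2+\big||\xi|^2-a^2\big|$.

Next, $P_s\tilde x_i=0$ when $s_i=0$. At every other site, $\sigma'$ is within $e^{-\Lambda}=\varepsilon$ of $(D_s)_{ii}$. Hence

$$
\big|P_s\nabla_\xi H_{B^\top r}(\theta_m)-a_mA_s^\top r\big|\le C\varepsilon|a_m||r| .
$$

Square, sum over the pattern, and use $|\Pi_{V_s}r|\le C|A_s^\top r|$ to obtain (11). ∎

*Proof of Proposition 3.3.* With $\zeta_i=\tilde x_i^\top\xi$, we have

$$
\xi^\top\nabla_\xi H_\nu-a\,\partial_aH_\nu=a\sum_i\nu_i\big(\zeta_i\sigma'(\zeta_i)-\sigma(\zeta_i)\big). \tag{12}
$$

By (6) and (8), the derivative of $|\xi_m|^2-a_m^2$ is at most $C|a_m|+CT^{-8}(1+|\theta_m|)^2$ in absolute value. Thus, on $[0,T]$,

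$$
I\le C\varepsilon+CT\big(\sqrt\varepsilon\,T+T^{-6}\big)\le CT^{-5}.
$$

Put $q=\sum_sp_s$. Then $q\in\mathcal K$ and $|r(q)-r(Q)|\le CT^{-8}$. Equations (10) and (11) give

$$
|p_s|\,|\Pi_{V_s}r(q)|^2\le C(g^2+T^{-4}).
$$

Apply Lemma B.1 with $\gamma=C\hat g$. Replacing $q$ by $Q$ costs $O(T^{-8})$, which proves (2).

For the length bound, let $d(t)=\operatorname{dist}(\mathcal L(t),F(\mathcal Q))$. Times with $g\le T^{-2}$ contribute at most $T^{-1}$ to $\int_0^Tg$. At almost every other time, (2) and (8) give $g\ge c\,d^{3/4}>0$, and hence $g\le-C\dot{\mathcal L}\,d^{-3/4}$. Since the loss is monotone,

$$
\int_0^Tg\,dt\le T^{-1}+C\int_0^{F(0)+1}\operatorname{dist}(\ell,F(\mathcal Q))^{-3/4}\,d\ell\le C.\qquad∎
$$

## C Proof of the escape estimate

We prove Proposition 3.4. Constants in this section depend on $(X,\nu^*,C_0)$.

**Step 1: choice of the ball.** Among the sites with $\nu_l^*\ne0$, let $x_i$ have the largest norm. By the symmetry $(a,\nu)\mapsto(-a,-\nu)$, we may assume $\nu_i^*>0$. Put

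$$
v=\tilde x_i/|\tilde x_i|^2,\qquad\chi_l=\tilde x_l^\top v,\qquad E=\{l\ne i:\nu_l^*\ne0\}.
$$

Then $\chi_i=1$. For $l\in E$ we have $\chi_l<1$, because

$$
2\tilde x_i^\top(\tilde x_i-\tilde x_l)=|x_i|^2-|x_l|^2+|x_i-x_l|^2>0 .
$$

Choose $\vartheta\in(0,1/4]$ such that $\chi_l\le1-2\vartheta$ for $l\in E$ and $4\vartheta\chi_l\le1$ for all $l$. Let $e_b$ be the unit vector of the bias coordinate. The ball $\mathcal B(\nu^*,\beta)$ is centered at

$$
(\xi,a)=(\vartheta\beta v-\beta e_b,\ 2).
$$

**Step 2: the neuron wakes along a line.** Write $\zeta_l=\tilde x_l^\top\xi$, and define

$$
\phi(t)=\vartheta\beta+\nu_i^*|\tilde x_i|^2\int_0^ta\,\sigma'(\zeta_i),\qquad\psi(t)=\nu_i^*\int_0^t\sigma(\zeta_i),\qquad\bar z=(\phi v-\beta e_b,\ 2+\psi).
$$

Thus $\dot{\bar z}$ is the contribution of site $i$ to $\nabla H_{\nu^*}(z)$. Let $t_B\le e^\beta$ be the largest time up to which $|z-\bar z|\le1$ and $\phi\le(1+\vartheta)\beta$.

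On $[0,t_B]$ we have $a\ge1$, so $\phi$ increases, and

$$
\zeta_l=\chi_l\phi-\beta+O(1).
$$

The definition of $\phi$ gives $\int_0^{t_B}\sigma'(\zeta_i)\le C\beta$. By (5), $\sigma(\zeta_l)\le C\beta\sigma'(\zeta_l)$ for every $l$. Hence $\psi$ and $|z|$ are at most $C\beta^2$, and

$$
c\min(1,e^{\phi-\beta})\le\dot\phi\le C\beta^2e^{\phi-\beta}.
$$

Let $t_A$ be the time at which $\phi=2\vartheta\beta$, or $t_B$ if that value is not reached. Integrating the speed bounds gives

$$
t_B\le Ce^{(1-\vartheta)\beta}<e^\beta,\qquad t_B-t_A\le Ce^{(1-2\vartheta)\beta}, \tag{13}
$$

$$
t_A\ge c\beta^{-2}e^{(1-\vartheta)\beta}\ge e^{\beta/2}\quad\text{if }t_A<t_B. \tag{14}
$$

The deviation from $\bar z$ satisfies

$$
|\dot z-\dot{\bar z}|\le C\beta^2\Big(\sum_{l\in E}\sigma'(\zeta_l)+|\nu-\nu^*|\max_l\sigma'(\zeta_l)+e^{-3\beta}\Big).
$$

We integrate the terms in parentheses.

- For $l\in E$ and $\vartheta\beta\le\phi\le(1+\vartheta)\beta$, we have $\chi_l\phi-\beta\le\min(0,\phi-\beta)-2\vartheta^2\beta$. Thus $\sigma'(\zeta_l)\le Ce^{-2\vartheta^2\beta}\sigma'(\zeta_i)$, and the first term contributes at most $C\beta e^{-2\vartheta^2\beta}$.
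- On $[0,t_A]$, every $\zeta_l$ is at most $-\beta/2+C$. Boundedness and (3) give $\int_0^{e^\beta}|\nu-\nu^*|\le Ce^{\beta/4}$. The second term contributes at most $Ce^{-\beta/4}$ there.
- On $[t_A,t_B]$, use $\sigma'\le1$. By (3), (13), and (14), the second term contributes at most $C\beta^2e^{-\vartheta\beta}$.
- The last term contributes at most $e^{-2\beta}$.

Therefore $|z-\bar z|\le\frac12+e^{-c\beta}<1$ on $[0,t_B]$. The stopping condition must be $\phi(t_B)=(1+\vartheta)\beta$, and $t_B\ge e^{\beta/2}$.

Write $H=H_{\nu^*}$ and $R=|z|$. At time $t_B$ we have $\zeta_i=\vartheta\beta+O(1)$ and $\zeta_l\le0$ for $l\in E$. Hence $H\ge c\beta a$. Also, $a\le3+\psi$ and $\sigma'\le\sigma$ give

$$
\beta=\phi(t_B)-\phi(0)\le C\big(3+\psi(t_B)\big)\psi(t_B),
$$

so $a(t_B)\ge c\sqrt\beta$. Since $|\xi|\le C\beta$, we conclude that

$$
c\sqrt\beta\le R\le C\beta^2,\qquad H/R\ge c\sqrt\beta\qquad\text{at }t_B. \tag{15}
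$$

**Step 3: exponential growth.** Let $b_0=\sum_l|\nu_l^*|$ and $G=z^\top\nabla H$. By (6) and (12), $|G-2H|\le b_0R$. Define the corrected margin

$$
M(z)=\frac H{R^2}-\frac{b_0}R .
$$

Where $M>0$, we have $G\ge2MR^2>0$. Using $|\nabla H|^2\ge G^2/R^2$,

$$
\nabla M^\top\nabla H=\frac{|\nabla H|^2}{R^2}-\frac{(2H-b_0R)G}{R^4}\ge\frac{G(G-2H+b_0R)}{R^4}\ge0 .
$$

Put $\omega=|\nu-\nu^*|+e^{-3\beta}$. For $R\ge1$ we have $|\nabla M|\le C/R$ and $|\dot z-\nabla H|\le C\omega R$. Thus, while $M>0$ and $R\ge1$,

$$
\dot M\ge-C\omega,\qquad\frac d{dt}\log R\ge2M-C\omega .
$$

On $[t_B,t_B+e^{\beta/4}]$, condition (3) gives $\int\omega\le Ce^{-\beta/4}$. By (15), $M\ge\beta^{-2}$ and $R\ge3$ at $t_B$. It follows that $M\ge\beta^{-2}/2$ and $R\ge1$ throughout this interval. At its end,

$$
\log R\ge\beta^{-2}e^{\beta/4}\ge e^{\beta/5}.\qquad∎
$$

## D Proof of gradient descent convergence

We prove Theorem 4.1. Let $F(\mathcal Q)$ consist of $J+1$ levels, one of which is zero. Set

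$$
\beta_j=64^{j+1}\log\Lambda\quad(0\le j\le J),\qquad t_*=e^{\beta_J}.
$$

For small $\varepsilon$ we have $e^{4\beta_J}\le T$.

**Step 1: the initialization event.** Suppose $q^*\in\mathcal Q$ has positive loss. Then $r(q^*)=2D\pi(q^*)^\top(y-\pi(q^*))$ is nonzero, and the certificate gives

$$
\nu^*=B^\top r(q^*)\ne0 .
$$

Each of the finitely many balls $\mathcal B(\nu^*,\beta_j)$ has Gaussian measure at least $p_0=\exp(-C\log^2\Lambda)$. By Chernoff's bound, it contains at least $p_0d_1/2$ initial neurons except with probability $e^{-p_0d_1/8}$. The chi-square tail bound shows that (1) fails with probability at most $e^{-d_1/8}$.

Under (4), all these events hold together with probability at least $1-\delta$. The rest of the proof is deterministic. Proposition 3.3, (8), and Minkowski's inequality give

$$
\kappa\sum_m\sup_{t\le T}|\theta_m(t)|^2\le C_*^2 \tag{16}
$$

for a constant $C_*$. By (7), $|\dot Q|\le Cg$ on $[0,T]$.

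**Step 2: a long plateau.** If $d(t)\ge T^{-2}$, then (2) gives $\hat g\ge c\,d^{3/4}\ge2T^{-2}$. Hence $-\dot{\mathcal L}\ge c\,d^{3/2}$. Integrating over the values of the loss, we obtain

$$
\big|\{t\le T:d(t)\ge h\}\big|\le Ch^{-1/2}\qquad(h\ge T^{-2}).
$$

Thus each interval $[2^{l-1},2^l]\subset[0,T]$ contains a time at which the loss is within $C4^{-l}$ of a level $\ell_l\in F(\mathcal Q)$. By monotonicity,

$$
\ell_{l+1}-C4^{-l}\le\mathcal L(2^l)\le\ell_l+C4^{-l}. \tag{17}
$$

For $l$ larger than a constant, the sequence $\ell_l$ is therefore nonincreasing, and it drops at most $J$ times. The $J+1$ intervals $[e^{\beta_j/8},e^{4\beta_j}]$ are disjoint. For one of them, with $\beta=\beta_j$, the level has a constant value $\ell$ at all its dyadic times. Hence

$$
|\mathcal L(t)-\ell|\le Ct^{-2}\qquad(e^{\beta/4}\le t\le e^{3\beta}). \tag{18}
$$

**Step 3: the force settles.** Let $t\in[e^{\beta/4},e^{2\beta}]$. Equations (8) and (18) give $\int_t^{2t}g^2\le Ct^{-2}$. Cauchy–Schwarz and summation over dyadic intervals yield

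$$
\int_t^{e^{2\beta}}g\le Ct^{-1/2}. \tag{19}
$$

When $\hat g$ is smaller than a suitable constant, the point in (2) has level $\ell$. The second inequality in (2) then gives

$$
\operatorname{dist}(Q(t),\mathcal Q)\le C\big(t^{-1}+g(t)\big).
$$

For larger $\hat g$, this holds by boundedness of $Q$.

By (19), $g$ is small somewhere on the interval, and $Q$ varies by at most $Ce^{-\beta/8}$ on it. The nearest point $q^*\in\mathcal Q$ is therefore the same throughout, and $F(q^*)=\ell$. With $\nu^*=B^\top r(q^*)$, we get

$$
|\nu(t)-\nu^*|\le C\big(t^{-1}+g(t)\big).
$$

Together with (19), this proves (3).

**Step 4: the level is zero.** Suppose $\ell>0$. Since $T^{-8}\le e^{-3\beta}$, equation (8) allows us to apply Proposition 3.4 to every neuron initialized in $\mathcal B(\nu^*,\beta)$. We have $e^{\beta/5}\ge\Lambda^{12}$, so the left side of (16) is at least

$$
\frac{\varepsilon p_0}2\exp(2e^{\beta/5})\ge\tfrac12\exp\big(2\Lambda^{12}-\Lambda-C\log^2\Lambda\big).
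$$

This contradicts (16) for small $\varepsilon$. Hence $\ell=0$, and all later levels vanish. The upper bound in (17) gives $\mathcal L(t)\le Ct^{-2}$ on $[t_*,T]$, proving assertion 1.

**Step 5: the learned spectral gap.** Let the target be regular. The point $q_y=\pi^{-1}(y)$ is critical for $F$ on $\mathbb R^N$, so it lies in no proper member of $\mathcal V$. Let $3c_0>0$ be its distance from their union, and define

$$
\mathcal U=\{\theta:\|\theta\|\le C_*+1,\ |Q(\theta)-q_y|\le c_0\}.
$$

For $\theta\in\mathcal U$, apply Lemma B.2. Let $V$ be the sum of the $V_s$ with $|p_s|\ge c_03^{-n}$. Then

$$
\operatorname{dist}(q_y,V)\le2c_0+CT^{-8}<3c_0,
$$

so $V=\mathbb R^N$. By (10), each selected pattern has $\alpha_s\ge c$. Equations (9) and (11) give $|r|\le C(g_r+\varepsilon T|r|)$. For small $\varepsilon$, therefore,

$$
g_r(\theta)\ge c|r|\qquad(\theta\in\mathcal U,\ r\in\mathbb R^N). \tag{20}
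$$

In particular, $g\ge c\sqrt{\mathcal L}$ on $\mathcal U$.

At time $t_*$, we have $\|\theta\|\le C_*$ and $|Q-q_y|\le C\sqrt{\mathcal L}\le C/t_*$. While the trajectory remains in $\mathcal U$, Lemma A.1 applies and gives

$$
\dot{\mathcal L}\le-c\mathcal L,\qquad\int_{t_*}^t\|\dot\theta\|\le C\sqrt{\mathcal L(t_*)}\le C/t_* .
$$

For small $\varepsilon$, the trajectory can never leave $\mathcal U$. It has finite length, and the loss decays geometrically.

Finally, for $v\in\mathbb R^N$ we have $v^\top\mathbf Kv=\kappa g_r^2$ with $r=D\pi(Q)^\top v$. Equation (20) gives $\lambda_{\min}(\mathbf K_{(k)})\ge c\kappa$ for $t_k\ge t_*$. Equations (1) and (7) give $\lambda_{\max}(\mathbf K_{(0)})\le C\kappa\varepsilon$. This proves assertion 2. ∎

## E Sharpness of the initialization hypothesis

We prove Proposition 4.3. In this section write $(r_1,r_2)=y-Q$ and

$$
\Delta(w,b)=\sigma(b+w)-2\sigma(b)+\sigma(b-w)=\int_{-|w|}^{|w|}(|w|-|\tau|)\,\sigma''(b+\tau)\,d\tau .
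$$

By (6), $|\Delta_b|\le\Delta\le w\Delta_w$. After rescaling time, each neuron follows

$$
\dot a=r_1\sigma(b)+\lambda r_2\Delta,\qquad\dot b=a\big(r_1\sigma'(b)+\lambda r_2\Delta_b\big),\qquad\dot w=\lambda ar_2\Delta_w .
$$

Put $S=a+b$ and $D=a-b$.

**Initial phase.** On bounded time intervals, as $\lambda,\varepsilon\to0$, the trajectories converge uniformly in the width to those of

$$
\dot a=y_1\sigma(b),\qquad\dot b=y_1a\sigma'(b),\qquad\dot w=0 .
$$

In this system $|\dot b|\le\dot a$ while $a<0$, so $b\ge-2$ at all times. Hence $a,b\to\infty$, uniformly over the initial cube and the targets. Moreover, $|\frac d{dt}(a^2-b^2)|\le2y_1|a|$, whereas $\frac d{dt}a^2=2y_1a\sigma(b)$. Thus $D/S\to0$ uniformly.

We can therefore fix a time $\tau_1$, and then small $\lambda,\varepsilon_0$, such that at $\tau_1$ we have $r_1>0$ and every neuron satisfies

$$
S\ge10^4,\qquad|D|\le S/1000,\qquad|w|\le2 .
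$$

**Trapping.** Consider the maximal interval after $\tau_1$ on which $\int_{\tau_1}^t(r_1)_-\le1$ and every neuron has $S\ge100$ and $|D|\le S/2$. There $a,b\ge S/4$, so $Q_2\ge0$ and $r_2\le-1$.

The terms containing $\lambda$ in $\dot a$ and $\dot b$ have combined size at most $-\frac d{dt}w^2$, whose integral is at most $4$. Also, $\sigma(b)\pm a\sigma'(b)$ is within $1$ of $b\pm a$. Therefore

$$
\dot S\ge-2(r_1)_-S+\tfrac d{dt}w^2,\qquad\tfrac d{dt}\max(|D|,1)\le2(r_1)_-\max(|D|,1)-\tfrac d{dt}w^2 .
$$

Grönwall's inequality gives, for $\tau_1\le t'\le t$,

$$
S(t)\ge e^{-2}S(t')-4,\qquad|D(t)|\le e^2\big(S(\tau_1)/1000+4\big).
$$

So both conditions on $S$ and $D$ remain strict, and $\sup_{\tau_1\le t'\le t}S(t')\le8S(t)$.

It remains to bound the negative part of $r_1$. We have $\dot r_1=-hr_1+e$, where

$$
h=\kappa\sum_m\big(\sigma(b_m)^2+a_m^2\sigma'(b_m)^2\big)\ge Q_1,\qquad|e|\le C\kappa\sum_mS_m\Big|\frac d{dt}w_m^2\Big| .
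$$

When $r_1<0$, we have $h\ge Q_1>1$. Monotonicity of the loss bounds $Q_1$, and $Q_1\ge\kappa\sum_mS_m^2/16$. Hence

$$
\int_{\tau_1}^t(r_1)_-\le\int_{\tau_1}^t|e|\le C\kappa\sum_mS_m(t)\le C\sqrt{\varepsilon Q_1(t)}\le C\sqrt\varepsilon .
$$

For small $\varepsilon_0$, all three conditions persist forever. Thus $\mathcal L\ge r_2^2\ge1$ after $\tau_1$, and by monotonicity also before it. ∎
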